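# TWO-SIDED EDGE ELEMENT ERROR ESTIMATES FOR REGULAR OPTIMAL CONTROLS OF A NONLINEAR STATIONARY MAXWELL SYSTEM WITH GAUSS LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze an edge element method without saddle-point constraints for the distributed control of the stationary Maxwell system. The magnetic law is strongly monotone with a bounded, Lipschitz derivative, and the desired field need not satisfy the Gauss law. Consider a local solution with quadratic growth whose adjoint state has bounded curl in the nonlinear material. On sufficiently fine shape-regular meshes, we bound the H(curl) error of state, adjoint state, and control by the sum of the best approximation error, a data oscillation, and a small regularization parameter. The reverse inequality holds if the optimal control is nonzero. The regularization parameter can be set to zero while the discrete state equation remains positive definite. For linear materials both hypotheses always hold, and the result contains and sharpens the main theorem of Yousept and Zou [*SIAM J. Numer. Anal.*, 55 (2017), pp. 2787–2810]. For interior nonlinear bodies with $C^{1,\beta}$ interfaces and a piecewise Hölder law, they hold at the global solution almost surely when the desired field is a nondegenerate random series in $L^q$, $3<q\le6$.

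**Key words.** Maxwell equations, Gauss law, nonlinear permeability, edge elements, optimal control, best approximation

**AMS subject classifications.** 78M10, 78M50, 65N30, 49M25

## 1. Introduction.

We study the edge element discretization of the optimal control problem

$$\text{(P)}\qquad \min\ \frac12\int_\Omega \epsilon(E-E_d)\cdot(E-E_d)\,dx+\frac\kappa2\int_\Omega\epsilon u\cdot u\,dx,$$

in which the state solves

$$\operatorname{curl}\mathcal H(x,\operatorname{curl}E)=\epsilon u\ \text{ in }\Omega,\qquad \operatorname{div}(\epsilon E)=\rho\ \text{ in }\Omega,\qquad E\times n=0\ \text{ on }\Gamma,\tag{1}$$

and the current obeys

$$\operatorname{div}(\epsilon u)=0\quad\text{in }\Omega.\tag{2}$$

The magnetic law may be linear, $\mathcal H(x,b)=\mu(x)^{-1}b$, or nonlinear, such as $\mathcal H(x,b)=\mu(x,|b|)^{-1}b$. Section 2 lists the assumptions on the data.

The Gauss law in (1) is usually enforced by a Lagrange multiplier. For a nonlinear permeability with $\rho=0$ and $\epsilon=1$, Yousept [28] derived optimality conditions and analyzed the resulting saddle-point discretization, including convergence and a priori error estimates. For linear materials, Yousept and Zou [29] avoided the saddle point by adding a small term $\gamma\epsilon E$ to the state equation, following [7, 12]. Their main result [29, Theorem 4.10] is

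$$\|\bar E-\bar E_h\|_{H(\mathrm{curl})}+\|\bar p-\bar p_h\|_{H(\mathrm{curl})}+\|\bar u-\bar u_h\|_{H(\mathrm{curl})}\le c(\gamma+h^s),\tag{3}$$

where $\bar p$ is the adjoint state. It is proved for lowest-order elements on quasi-uniform meshes, a connected boundary, $\bar E,\bar p\in H^s(\mathrm{curl})$ with $s\in(1/2,1]$, and desired fields satisfying $\operatorname{div}(\epsilon E_d)=\rho$.

Estimate (3) leaves three matters open. The condition on $E_d$ excludes noisy data, a drawback pointed out in [29]. The parameter that provides positive definiteness also produces an error, so it must tend to zero. Finally, nonlinear materials, which are named in [29] as a principal motivation for the method, are not covered.

Related work on electromagnetic control includes a posteriori analysis and adaptivity [21, 23, 27] and a Hilbert complex framework for general topologies [4]. An abstract quasi-best approximation theory for control problems was developed in [16]. All of these concern linear state equations. For nonlinear magnetostatics, the forward problem is analyzed in [13, 26]. The control problem in [8] has a diffusion coefficient that depends on the state, but not on its derivatives. We are not aware of a best approximation estimate for (P) with a nonlinear law, for any discretization. In that case (P) is in general nonconvex, and $b\mapsto\mathcal H(\cdot,b)$ is not Fréchet differentiable in $L^2$.

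To describe the method, let $(\cdot,\cdot)$ and $\|\cdot\|$ be the $\epsilon$-weighted $L^2$ product and norm, and put $a(E,v)=\int_\Omega\mathcal H(x,\operatorname{curl}E)\cdot\operatorname{curl}v\,dx$. Let $V_h$ be an edge element space and $S_h$ the matching nodal space. Two scalar problems determine $\chi_h,\lambda_h\in S_h$:

$$(\nabla\chi_h,\nabla\psi_h)=-\langle\rho,\psi_h\rangle,\qquad(\nabla\lambda_h,\nabla\psi_h)=(E_d,\nabla\psi_h)+\langle\rho,\psi_h\rangle\qquad\forall\psi_h\in S_h.\tag{4}$$

For $\gamma>0$ and $0\le\sigma\le\gamma$, we consider

$$(\mathrm P_h)\qquad\begin{cases}\displaystyle\min_{E_h,w_h\in V_h}\ \frac12\|E_h-E_d+\nabla\lambda_h\|^2+\frac\kappa2\|u_h\|^2,\qquad u_h:=w_h-(\gamma-\sigma)(E_h-\nabla\chi_h),\\[2mm] \text{s.t.}\quad a(E_h,v_h)+\gamma(E_h,v_h)=(w_h+\gamma\nabla\chi_h,v_h)\quad\forall v_h\in V_h.\end{cases}$$

The discrete control is $u_h$. Its relation to $w_h$ is a feedback substitution of the kind used for stabilization in control theory. Every linearization of the constraint is a symmetric positive definite problem of the type treated in [19]. For a linear law, compatible data, and $\sigma=\gamma$, this is the method of [29]. For $\sigma=0$, the optimal states and controls do not depend on $\gamma$, so one may take $\gamma=1$ on every mesh.

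We call a local solution of (P) *regular* if it has quadratic growth and $\operatorname{curl}\bar p$ is bounded in the nonlinear material. Our main result, Theorem 4.5, states that for a regular solution and small $h$ and $\sigma$ the left-hand side of (3) is bounded by a constant times

$$\inf_{v_h\in V_h}\|\bar E-v_h\|_{H(\mathrm{curl})}+\inf_{v_h\in V_h}\|\bar p-v_h\|_{H(\mathrm{curl})}+\operatorname{osc}_h+\sigma.\tag{5}$$

If $\bar u\ne0$, it is also bounded below by a constant times (5). The oscillation $\operatorname{osc}_h$ vanishes for compatible data and tends to zero for every $E_d\in L^2$. The theorem needs no additional Sobolev regularity, quasi-uniformity, topological condition, or second derivative of $\mathcal H$.

For linear materials the solution is always regular. For interior nonlinear bodies with smooth interfaces (Assumption 3.5), we prove that $\operatorname{curl}\bar p$ is bounded there whenever $E_d\in L^q$ with $q>3$. Nondegenerate noise in $E_d$ then makes the global solution unique and regular with probability one, without any smallness condition on the data.

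The proof of Theorem 4.5 compares the continuous and discrete reduced functionals $f$ and $f_h$. As in perturbation theory [3], we estimate the increment of $f-f_h$ rather than its size. The increment is represented through the continuous optimal adjoint state, so that no pointwise bound on a discrete function is needed. The remaining terms are absorbed by the compactness of the difference quotients of the control-to-state map, a nonlinear counterpart of an argument in [24].

The result has limitations. For nonlinear bodies that have corners or touch $\Gamma$, boundedness of $\operatorname{curl}\bar p$ remains a hypothesis. The constants depend on the data, including $\kappa$. We also assume exact integration, and we treat discrete minimizers rather than arbitrary stationary points.

Section 2 fixes the notation. Section 3 analyzes (P) and gives conditions for regularity. Section 4 contains the error analysis, and section 5 presents two analytical examples.

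## 2. Preliminaries.

Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz polyhedral domain with boundary $\Gamma$. We write $L^q$ for $L^q(\Omega)^3$ and $\|\cdot\|_0$ for the unweighted $L^2$ norm. The letter $c$ denotes positive constants independent of $h$, $\gamma$, and $\sigma$. We use the spaces

$$\begin{aligned}V&=H_0(\mathrm{curl}),\qquad\|v\|_V^2=\|v\|^2+\|\operatorname{curl}v\|_0^2,\\ S&=\{\psi\in H^1(\Omega)\mid\psi=0\text{ on the outer component of }\Gamma,\ \psi\text{ constant on each other component}\},\\ U&=\{u\in L^2\mid(u,\nabla\psi)=0\ \ \forall\psi\in S\},\qquad X=V\cap U.\end{aligned}$$

Both Gauss laws are tested with $S$. For connected $\Gamma$ we have $S=H_0^1(\Omega)$. Otherwise, this convention also fixes the fluxes through the inner boundary components, which is needed for uniqueness of the state.

The curl-free fields in $V$ are exactly those in $\nabla S$. Hence the orthogonal projection $P:L^2\to U$ maps $V$ onto $X$ and preserves the curl. The embedding $X\hookrightarrow L^2$ is compact [25], and consequently

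$$\|v\|_V\le c\|\operatorname{curl}v\|_0\qquad\forall v\in X.\tag{6}$$

The following assumption holds throughout.

**Assumption 2.1.** *The permittivity $\epsilon\in L^\infty(\Omega)^{3\times3}$ is symmetric and uniformly positive definite, $\kappa>0$, $\rho\in S'$, and $E_d\in L^2$. The law $\mathcal H(x,b)$ is measurable in $x$ and continuously differentiable in $b$, with $\mathcal H(x,0)=0$. Its Jacobian $\mathcal H'(x,b)$ is symmetric with eigenvalues in $[m,M]\subset(0,\infty)$. For some $L\ge0$ and a measurable set $N\subset\Omega$,*

$$|\mathcal H'(x,b)-\mathcal H'(x,\tilde b)|\le L\,\mathbf 1_N(x)\,|b-\tilde b|\qquad\forall x\in\Omega,\ b,\tilde b\in\mathbb R^3.\tag{7}$$

Thus $N$ contains the nonlinear material, and $N=\emptyset$ for a linear law. Define $\chi,\lambda\in S$ by

$$(\nabla\chi,\nabla\psi)=-\langle\rho,\psi\rangle,\qquad(\nabla\lambda,\nabla\psi)=(E_d,\nabla\psi)+\langle\rho,\psi\rangle\qquad\forall\psi\in S.\tag{8}$$

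The desired field satisfies the Gauss law if and only if $\lambda=0$. Set

$$a'(E;v,p)=\int_\Omega\mathcal H'(x,\operatorname{curl}E)\operatorname{curl}v\cdot\operatorname{curl}p\,dx,\qquad K(p)=L\|\operatorname{curl}p\|_{L^\infty(N)}.$$

For $E,F,Z,v,p\in V$ with $K(p)<\infty$, Assumption 2.1 gives

$$\begin{gathered}a(E,E-F)-a(F,E-F)\ge m\|\operatorname{curl}(E-F)\|_0^2,\\ |a(E,v)-a(F,v)|\le M\|\operatorname{curl}(E-F)\|_0\|\operatorname{curl}v\|_0,\end{gathered}\tag{9}$$

$$|a'(E;v,p)-a'(F;v,p)|\le K(p)\|\operatorname{curl}(E-F)\|_0\|\operatorname{curl}v\|_0.\tag{10}$$

Since $a(E,p)-a(F,p)=\int_0^1a'(F+t(E-F);E-F,p)\,dt$, we obtain from (10) that

$$\begin{aligned}&|a(E,p)-a(F,p)-a'(Z;E-F,p)|\\&\qquad\le\tfrac12K(p)\big(\|\operatorname{curl}(E-Z)\|_0+\|\operatorname{curl}(F-Z)\|_0\big)\|\operatorname{curl}(E-F)\|_0.\end{aligned}\tag{11}$$

## 3. Mathematical analysis.

By (6), (9), and the theory of strongly monotone operators, each $u\in L^2$ determines a unique $G(u)\in\nabla\chi+X$ with $a(G(u),v)=(u,v)$ for all $v\in X$. Equivalently,

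$$a(G(u),v)=(Pu,v)\qquad\forall v\in V.\tag{12}$$

For $u\in U$, this is the weak form of (1). Define

$$f(u)=\tfrac12\|G(u)-E_d\|^2+\tfrac\kappa2\|u\|^2,\qquad u\in L^2.$$

Because $f(u)=f(Pu)+\frac\kappa2\|u-Pu\|^2$, the local and global solutions of (P) are precisely the local and global minimizers of $f$ on $L^2$.

**Lemma 3.1.** *The map $G:L^2\to V$ has the following properties.*

(i) *$\|G(u)-G(w)\|_V\le c\|u-w\|_{X'}\le c\|u-w\|$, and $G$ maps weakly convergent sequences to strongly convergent ones.*

(ii) *$G$ is Gâteaux differentiable, and $z=G'(u)w\in X$ solves $a'(G(u);z,v)=(w,v)$ for all $v\in X$.*

(iii) *For $\bar u\in L^2$ and $R>0$, the following set is relatively compact in $V$:*

$$\mathcal Q_R=\Big\{\frac{G(u)-G(\bar u)}{\|u-\bar u\|}\ \Big|\ 0<\|u-\bar u\|\le R\Big\}.$$

*Proof.* Part (i) follows from (6), (9), and the compactness of the map $L^2\to X'$, $u\mapsto(u,\cdot)$.

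For (ii), put $E=G(u)$ and $B=\operatorname{curl}E$. Applying (9) to $G(u+tw)$ and $E+tz$ gives

$$\|G(u+tw)-E-tz\|_V\le c\,\|\mathcal H(\cdot,B+t\operatorname{curl}z)-\mathcal H(\cdot,B)-t\mathcal H'(\cdot,B)\operatorname{curl}z\|_0.$$

The right-hand side is $o(t)$ by dominated convergence.

For (iii), let $u_n=\bar u+t_nw_n$ with $\|w_n\|=1$ and $0<t_n\le R$. Along a subsequence, $t_n\to t$ and $w_n\rightharpoonup w$. By (i),

$$t_n^{-1}\|G(\bar u+t_nw_n)-G(\bar u+t_nw)\|_V\le c\|w_n-w\|_{X'}\to0.$$

Moreover, $t_n^{-1}(G(\bar u+t_nw)-G(\bar u))$ converges in $V$, by (i) if $t>0$ and by (ii) if $t=0$. ∎

The optimality system is of the type derived in [28].

**Theorem 3.2.** *Problem (P) has a global solution. For every local solution $\bar u$ with state $\bar E=G(\bar u)$, there is a unique $\bar p\in X$ such that, for all $v\in V$,*

$$a(\bar E,v)=(\bar u,v),\tag{13a}$$
$$a'(\bar E;v,\bar p)=(\bar E-E_d+\nabla\lambda,v),\tag{13b}$$
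$$\bar u=-\kappa^{-1}\bar p.\tag{13c}$$

*Proof.* The functional $f$ is coercive and, by Lemma 3.1(i), weakly lower semicontinuous. This gives existence. The Lax–Milgram lemma yields a unique $\bar p\in X$ satisfying (13b) for $v\in X$. By (8), $\bar E-E_d+\nabla\lambda\in U$, so both sides of (13b) vanish for $v\in\nabla S$. Finally, Lemma 3.1(ii) gives $f'(\bar u)w=(\bar p+\kappa\bar u,w)$ for all $w\in L^2$. This proves (13c), and (13a) follows from (12). ∎

**Definition 3.3.** A local solution $\bar u$ is *regular with radius* $r\in(0,\infty]$ if $K(\bar p)<\infty$ and, for some $\alpha>0$,

$$f(u)\ge f(\bar u)+\alpha\|u-\bar u\|^2\qquad\text{for all }u\in L^2\text{ with }\|u-\bar u\|\le r.\tag{14}$$

It suffices to check (14) on $U$, at the cost of replacing $\alpha$ by $\min\{\alpha,\kappa/2\}$. A regular solution with $r=\infty$ is the unique global solution.

### 3.1. Sufficient conditions for regularity.

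Our first criterion is analogous to the global optimality test of [1] for semilinear equations.

**Lemma 3.4.** *Let $\bar u$ be a local solution with $K(\bar p)<\infty$. For all $u\in L^2$ and $E=G(u)$,*

$$f(u)-f(\bar u)\ge\frac12\|E-\bar E\|^2+\frac\kappa2\|u-\bar u\|^2-\frac{K(\bar p)}{2m}\|u-\bar u\|\,\|E-\bar E\|.\tag{15}$$

*In particular, $\bar u$ is regular with $r=\infty$ if $K(\bar p)<2m\sqrt\kappa$. This includes every linear law.*

*Proof.* Expanding the squares in $f(u)-f(\bar u)$ produces the first two terms of (15) and the remainder

$$(\bar E-E_d,E-\bar E)+\kappa(\bar u,u-\bar u)=a'(\bar E;E-\bar E,\bar p)-a(E,\bar p)+a(\bar E,\bar p).$$

Here we used (12), (13), and $E-\bar E\in X$. By (11), the remainder is at least $-\frac12K(\bar p)\|\operatorname{curl}(E-\bar E)\|_0^2$. By (9), $m\|\operatorname{curl}(E-\bar E)\|_0^2\le(u-\bar u,E-\bar E)$. This proves (15), and Young's inequality gives the second assertion. ∎

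The rest of this subsection removes the smallness condition for smooth interior bodies. It is not needed for Theorem 4.5.

**Assumption 3.5.** *We have $\overline N\subset\Omega$, and there is $\beta\in(0,1)$ with the following property. Each $x_0\in\overline N$ has a neighborhood $\mathcal O\subset\Omega$ and a $C^{1,\beta}$ diffeomorphism $\Psi$ on $\mathcal O$, with $\Psi(x_0)=0$, such that*

$$|\mathcal H'(x,b)-\mathcal H'(y,b)|\le c|x-y|^\beta\qquad\text{for all }b\in\mathbb R^3\text{ and }x,y\in\mathcal O\text{ with }\Psi_3(x)\Psi_3(y)>0.$$

The law may thus jump across a $C^{1,\beta}$ interface. Nothing further is required of $\epsilon$, or of $\mathcal H$ away from $\overline N$.

We need a scalar transmission estimate. Its proof follows the laminate method of [6], which controls the tangential derivatives and the conormal flux; see also [10] and, for nonlinear equations, [5]. Balls in $\mathbb R^3$ are denoted by $\mathcal B_t$.

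**Lemma 3.6.** *Let $A:\mathcal B_1\times\mathbb R^3\to\mathbb R^3$ be $C^1$ in $\xi$, with $\partial_\xi A$ bounded and uniformly positive definite. Suppose that $A(\cdot,0)$ is bounded and that*

$$|A(x,\xi)-A(y,\xi)|\le c(1+|\xi|)|x-y|^\beta\qquad\text{if }x_3y_3>0.$$

*If $\phi\in H^1(\mathcal B_1)$ solves $\operatorname{div}A(x,\nabla\phi)=0$, then $\nabla\phi$ is bounded and Hölder continuous on each of the sets $\mathcal B_{1/2}\cap\{\pm x_3>0\}$. The bounds depend only on the constants above and on $\|\nabla\phi\|_{L^2(\mathcal B_1)}$.*

*Proof.* Put $W=(\partial_1\phi,\partial_2\phi,A_3(x,\nabla\phi))$. As $\partial A_3/\partial\xi_3$ is bounded below by a positive constant, $1+|W|$ and $1+|\nabla\phi|$ are comparable.

Fix a ball $\mathcal B_t$ with center in $\mathcal B_{1/2}$ and $t\le1/4$. On each nonempty set $\mathcal B_t\cap\{\pm x_3>0\}$, freeze the first argument of $A$ at a point of that set, and call the result $A^0$. Let $\psi\in\phi+H_0^1(\mathcal B_t)$ solve $\operatorname{div}A^0(x,\nabla\psi)=0$, and put $W^0=(\partial_1\psi,\partial_2\psi,A_3^0(x,\nabla\psi))$. Testing both equations with $\phi-\psi$ yields

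$$\int_{\mathcal B_t}|W-W^0|^2\le ct^{2\beta}\int_{\mathcal B_t}(1+|W|^2).\tag{16}$$

Since $A^0$ does not depend on $x_1,x_2$, difference quotients show that $\psi_i=\partial_i\psi$, $i=1,2$, belongs to $H^1_{\rm loc}$ and solves $\operatorname{div}(\partial_\xi A^0\,\nabla\psi_i)=0$. The De Giorgi–Nash theorem and Caccioppoli's inequality give $\beta_0>0$ such that

$$\varrho^2\int_{\mathcal B_\varrho}|\nabla\psi_i|^2\le c(\varrho/t)^{3+2\beta_0}\int_{\mathcal B_t}|\psi_i-(\psi_i)_t|^2,\qquad\varrho\le t/4,$$

where $(\cdot)_t$ is the mean over $\mathcal B_t$. Furthermore,

$$\partial_i[A^0(x,\nabla\psi)]=\partial_\xi A^0\,\nabla\psi_i\quad(i=1,2),\qquad\partial_3W_3^0=-\sum_{i=1}^2\partial_i[A_i^0(x,\nabla\psi)].$$

Therefore $W^0\in H^1_{\rm loc}$ and $|\nabla W^0|\le c(|\nabla\psi_1|+|\nabla\psi_2|)$. Poincaré's inequality gives

$$\int_{\mathcal B_\varrho}|W^0-(W^0)_\varrho|^2\le c(\varrho/t)^{3+2\beta_0}\int_{\mathcal B_t}|W^0-(W^0)_t|^2\tag{17}$$

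for $\varrho\le t/4$, and hence for $\varrho\le t$. Summing the differences of the means over dyadic radii, we also obtain $\int_{\mathcal B_\varrho}|W^0|^2\le c(\varrho/t)^3\int_{\mathcal B_t}|W^0|^2$.

Set $\Theta(t)=\int_{\mathcal B_t}(1+|W|^2)$ and $\Xi(t)=\int_{\mathcal B_t}|W-(W)_t|^2$. Together with (16), the last two bounds give

$$\Theta(\varrho)\le c\big((\varrho/t)^3+t^{2\beta}\big)\Theta(t),\qquad\Xi(\varrho)\le c(\varrho/t)^{3+2\beta_0}\Xi(t)+ct^{2\beta}\Theta(t).$$

The iteration lemma [17, Chapter III, Lemma 2.1], applied to the first inequality, gives $\Theta(t)\le ct^{3-\beta}$. Applied next to the second, it gives $\Xi(t)\le ct^{3+\min\{\beta,\beta_0\}}$. By Campanato's criterion, $W$ is bounded and Hölder continuous on $\mathcal B_{1/2}$. Thus $\nabla\phi$ is bounded there. For $x_3y_3>0$, the monotonicity of $A_3$ in $\xi_3$ finally yields $|\nabla\phi(x)-\nabla\phi(y)|\le c|W(x)-W(y)|+c|x-y|^\beta$. ∎

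**Proposition 3.7.** *Let Assumption 3.5 hold and let $q\in(3,6]$. For every $R>0$ there is $K_R<\infty$ such that $K(\bar p)\le K_R$ whenever $\bar u$ is a local solution and $\|E_d\|_{L^q}+\|\bar u\|\le R$.*

*Proof.* By (13), the $V$-norms of $\bar E$, $\bar p$, and $\bar u$ are bounded in terms of $R$. The same will be true of all norms below. The fields $H=\mathcal H(\cdot,\operatorname{curl}\bar E)$ and $H^*=\mathcal H'(\cdot,\operatorname{curl}\bar E)\operatorname{curl}\bar p$ satisfy

$$\operatorname{curl}H=\epsilon\bar u,\qquad\operatorname{curl}H^*=\epsilon(\bar E-E_d+\nabla\lambda).$$

Extension by zero and the Helmholtz decomposition in $\mathbb R^3$ split every $v\in V$ into a gradient and a field in $H^1(\mathbb R^3)^3\subset L^6(\mathbb R^3)^3$. Hence both right-hand sides have the form $j=\epsilon(F+\nabla\psi)$ with $F\in L^q$ and $\operatorname{div}j=0$.

Since $q>3$, the function $\psi$ is locally Hölder continuous [18, Theorem 8.24]. Caccioppoli's inequality then gives $\beta_1\in(0,1-3/q]$ such that

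$$\int_{\mathcal B_t}|j|^2\le ct^{1+2\beta_1},$$

locally uniformly in $\Omega$.

On a ball $\mathcal B\Subset\Omega$ around $x_0\in\overline N$, write $H=H_0+\nabla\phi$ with $\phi\in H_0^1(\mathcal B)$ and $\operatorname{div}H_0=0$. Then $H_0\in H^1_{\rm loc}$ and $-\Delta H_0=\operatorname{curl}j$. Comparison with harmonic functions gives

$$\int_{\mathcal B_\varrho}|\nabla H_0|^2\le c(\varrho/t)^3\int_{\mathcal B_t}|\nabla H_0|^2+ct^{1+2\beta_1}.$$

The iteration lemma and Morrey's growth theorem show that $H_0$ is locally Hölder continuous. In the same way, $H^*=H_0^*+\nabla\phi^*$ with $H_0^*$ locally Hölder continuous.

Let $\mathcal H^{-1}(x,\cdot)$ be the inverse of $\mathcal H(x,\cdot)$. Its Jacobian has eigenvalues in $[1/M,1/m]$. On either side of the interface, Assumption 3.5 and strong monotonicity give $|\mathcal H^{-1}(x,\xi)-\mathcal H^{-1}(y,\xi)|\le c|\xi||x-y|^\beta$. The identity $\operatorname{div}\operatorname{curl}\bar E=0$ reads

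$$\operatorname{div}A(x,\nabla\phi)=0,\qquad A(x,\xi)=\mathcal H^{-1}(x,H_0(x)+\xi).$$

The change of variables $\Psi$ replaces $A$ by $|\det D\Psi|^{-1}D\Psi\,A(x,D\Psi^T\xi)$. After a dilation, Lemma 3.6 applies with exponent $\min\{\beta,\beta_1\}$. Thus $\operatorname{curl}\bar E$ is piecewise Hölder continuous near $x_0$, and by (7) so is $C(x)=\mathcal H'(x,\operatorname{curl}\bar E(x))^{-1}$.

We now apply Lemma 3.6 in the same manner to $\operatorname{div}(C(H_0^*+\nabla\phi^*))=\operatorname{div}\operatorname{curl}\bar p=0$. It follows that $\operatorname{curl}\bar p$ is bounded near $x_0$. The neighborhoods do not depend on $E_d$ or $\bar u$, and finitely many of them cover $\overline N$. ∎

For quadratic growth we use a known principle: by Alexandrov's theorem, almost every linear perturbation of a finite-dimensional problem is nondegenerate [11]. See also [9] for perturbations of the target in tracking problems. Inequality (15) reduces our problem to finite dimensions.

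**Proposition 3.8.** *Let Assumption 3.5 hold and let $q\in(3,6]$. Let $E_0,e_1,e_2,\ldots\in L^q$, where the $e_j$ are linearly independent and have dense span in $L^2$. Suppose that*

$$E_d=E_0+\sum_{j\ge1}\xi_je_j\tag{18}$$

*converges almost surely in $L^q$, where the $\xi_j$ are independent real random variables with Lebesgue densities. Then, almost surely, (P) has a regular solution with $r=\infty$.*

*Proof.* Write $f_d$ for the functional with target $d$. Let $\mathcal G_\alpha$ be the set of $d\in L^2$ for which some $\bar u$ satisfies (14) with $r=\infty$. This set is closed: if $d_n\to d$ with $d_n\in\mathcal G_\alpha$, the corresponding $\bar u_n$ are bounded, and (14) passes to a weak limit by Lemma 3.1(i). Hence $\mathcal G=\bigcup_{l\in\mathbb N}\mathcal G_{1/l}$ is a Borel set.

Fix $R>0$ and consider targets with $\|d\|_{L^q}\le R$. Their global solutions satisfy $\frac\kappa2\|\bar u\|^2\le f_d(0)$, so $K(\bar p)$ is uniformly bounded by Proposition 3.7. Let $\Pi_n$ be the orthogonal projection onto $Z_n=\operatorname{span}\{e_1,\ldots,e_n\}$. By compactness, $\|I-\Pi_n\|_{X\to L^2}\to0$. Thus (15), Lemma 3.1(i), and Young's inequality give $n=n(R)$ and $c_R$ such that

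$$f_d(u)-f_d(\bar u)\ge\tfrac\kappa4\|u-\bar u\|^2-c_R\|\Pi_n(G(u)-\bar E)\|^2\qquad\forall u\in L^2.\tag{19}$$

The function

$$\mathcal W(d)=\tfrac12\|d\|^2-\min f_d=\sup_u\big\{(G(u),d)-\tfrac12\|G(u)\|^2-\tfrac\kappa2\|u\|^2\big\}$$

is finite and convex. By Alexandrov's theorem [15, section 6.4], its restriction to any translate of $Z_n$ has a second-order expansion almost everywhere. At such a point $d$, there are $z\in Z_n$ and $\Lambda>0$ with

$$\mathcal W(d+\zeta)\le\mathcal W(d)+(z,\zeta)+\tfrac\Lambda2\|\zeta\|^2\qquad\forall\zeta\in Z_n.$$

For large $\zeta$, this uses $\mathcal W\le\frac12\|\cdot\|^2$. Inserting any $u$ in the supremum defining $\mathcal W(d+\zeta)$, we find

$$f_d(u)-\min f_d\ge\sup_{\zeta\in Z_n}\Big\{(G(u)-z,\zeta)-\frac\Lambda2\|\zeta\|^2\Big\}=\frac1{2\Lambda}\|\Pi_nG(u)-z\|^2.$$

The choice $u=\bar u$ shows that $z=\Pi_n\bar E$. If $\|d\|_{L^q}\le R$, then (19) gives

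$$(1+2\Lambda c_R)\big(f_d(u)-f_d(\bar u)\big)\ge\tfrac\kappa4\|u-\bar u\|^2,$$

so $d\in\mathcal G$.

Consequently, $\{d\notin\mathcal G\mid\|d\|_{L^q}\le R\}$ meets each translate of $Z_n$ in a Lebesgue null set. Conditioning on $(\xi_j)_{j>n}$ shows that it has probability zero. We take the union over $R\in\mathbb N$ and apply Proposition 3.7. ∎

## 4. Finite element method.

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming tetrahedral meshes with maximal diameter $h$. Fix $k\ge1$. Let $V_h\subset V$ be Nédélec's first family of order $k$, with $k=1$ the lowest order, and let $S_h\subset S$ consist of the continuous piecewise polynomials of degree at most $k$. The curl-free fields in $V_h$ are those in $\nabla S_h$. Put

$$X_h=\{v_h\in V_h\mid(v_h,\nabla\psi_h)=0\ \ \forall\psi_h\in S_h\}.$$

We use the commuting projections $\mathcal J_h:L^2\to V_h$ of [14, Theorems 2.2 and 2.4]. They are uniformly bounded in $L^2$, map $\nabla S$ into $\nabla S_h$, and converge pointwise to the identity in $L^2$ and in $V$. For $v\in V$ and $s\in(0,k]\setminus\{1/2\}$,

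$$\|v-\mathcal J_hv\|\le ch^s\|v\|_{H^s},\qquad\|v-\mathcal J_hv\|_V\le ch^s\|v\|_{H^s(\mathrm{curl})},\tag{20}$$

whenever the right-hand sides are finite. Here $H^s(\mathrm{curl})=\{v\in H^s\mid\operatorname{curl}v\in H^s\}$. By the compactness of $X\hookrightarrow L^2$,

$$\delta_h:=\sup\{\|v-\mathcal J_hv\|\mid v\in X,\ \|\operatorname{curl}v\|_0\le1\}\to0\quad\text{as }h\to0.$$

Let $\Phi_h$ be the $V$-orthogonal projection onto $V_h$. The next lemma is standard.

**Lemma 4.1.** *For all $v_h\in X_h$,*

$$\|v_h-Pv_h\|\le\delta_h\|\operatorname{curl}v_h\|_0,\qquad\|v_h\|_V\le c\|\operatorname{curl}v_h\|_0.\tag{21}$$

*Moreover, $\Phi_h$ maps $X$ into $X_h$ and $\nabla\chi+X$ into $\nabla\chi_h+X_h$.*

*Proof.* Let $v=Pv_h$. The field $v_h-\mathcal J_hv=\mathcal J_h(v_h-v)$ lies in $\nabla S_h$, so it is orthogonal to both $v_h$ and $v$. Hence $\|v_h-v\|\le\|\mathcal J_hv-v\|$. This proves the first inequality, and (6) gives the second. The last assertion follows from $(v-\Phi_hv,\nabla\psi_h)=0$ for $v\in V$ and $\psi_h\in S_h$. ∎

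### 4.1. Structure of $(\mathrm P_h)$.

For $u\in L^2$, let $G_h(u)\in\nabla\chi_h+X_h$ be the unique solution of

$$a(G_h(u),v_h)+\sigma(G_h(u)-\nabla\chi_h,v_h)=(u,v_h)\qquad\forall v_h\in X_h.\tag{22}$$

By (9) and (21), uniformly in $h$ and $\sigma\ge0$,

$$G_h(0)=\nabla\chi_h,\qquad\|G_h(u)-G_h(w)\|_V\le c\|u-w\|.\tag{23}$$

Define $f_h(u)=\frac12\|G_h(u)-E_d\|^2+\frac\kappa2\|u\|^2$ on $L^2$. The map $G_h$ depends only on the projection of $u$ onto $X_h$. Hence $f_h$ is coercive and weakly lower semicontinuous, and its local and global minimizers on $L^2$ coincide with those on $X_h$.

**Proposition 4.2.** *The discrete controls $\bar u_h$ of the local (global) solutions of $(\mathrm P_h)$ are exactly the local (global) minimizers of $f_h$. They satisfy the discrete Gauss laws $\bar u_h\in X_h$ and $\bar E_h=G_h(\bar u_h)\in\nabla\chi_h+X_h$. With $\bar p_h=-\kappa\bar u_h$, it holds for all $v_h\in V_h$ that*

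$$a(\bar E_h,v_h)+\sigma(\bar E_h-\nabla\chi_h,v_h)=(\bar u_h,v_h),\tag{24a}$$
$$a'(\bar E_h;v_h,\bar p_h)+\sigma(\bar p_h,v_h)=(\bar E_h-E_d+\nabla\lambda_h,v_h).\tag{24b}$$

*Proof.* In terms of $u_h$, the constraint of $(\mathrm P_h)$ takes the form (24a). Testing it separately with $\nabla S_h$ and $X_h$ shows that the feasible set is parametrized homeomorphically by $(u^0_h,\phi_h)\in X_h\times S_h$ through

$$E_h=G_h(u_h^0)+\nabla\phi_h,\qquad u_h=u_h^0+\sigma\nabla\phi_h.$$

By (4), $G_h(u_h^0)-E_d+\nabla\lambda_h$ is orthogonal to $\nabla S_h$. The objective of $(\mathrm P_h)$ therefore equals

$$f_h(u_h^0)-\tfrac12\|\nabla\lambda_h\|^2+\tfrac12(1+\kappa\sigma^2)\|\nabla\phi_h\|^2.\tag{25}$$

Thus $\phi_h=0$ at every local solution, and the minimizers correspond as claimed.

The map $G_h$ is $C^1$ by the implicit function theorem. As in Theorem 3.2, the condition $f_h'(\bar u_h)=0$ gives (24b) on $X_h$. On $\nabla S_h$, both sides of (24b) vanish. ∎

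For $\sigma=0$, problem $(\mathrm P_h)$ thus has the same solutions as the Galerkin problem with both discrete Gauss laws imposed as constraints, whatever the value of $\gamma>0$.

### 4.2. Error estimates.

Fix a regular solution $\bar u$ with radius $r$, and define

$$\eta_h=\|\bar E-\Phi_h\bar E\|_V+\|\bar p-\Phi_h\bar p\|_V,\qquad\operatorname{osc}_h=\sup_{v_h\in X_h,\ \|v_h\|_V\le1}(\nabla\lambda,v_h),$$

$$\theta_h=\eta_h+\operatorname{osc}_h+\sigma.$$

For $v_h\in X_h$ we have $(\nabla\lambda,v_h)=(\nabla(\lambda-\lambda_h),v_h-Pv_h)$. As $\lambda_h$ is the Ritz projection of $\lambda$, (21) gives

$$\operatorname{osc}_h\le\delta_h\|\nabla(\lambda-\lambda_h)\|\le\delta_h\|\nabla\lambda\|.\tag{26}$$

In particular, $\theta_h\to0$ as $h,\sigma\to0$.

By (23), $f_h(\bar u)$ is bounded uniformly in $h$ and $\sigma$. We may therefore fix $R>0$, independent of $h$ and $\sigma$, such that

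$$f_h(u)\le f_h(\bar u)\quad\Longrightarrow\quad\|u-\bar u\|\le R.\tag{27}$$

The projections $\Phi_h$ converge to the identity uniformly on compact subsets of $V$. Hence Lemma 3.1(iii) implies

$$\omega_h:=\delta_h+\sup_{z\in\mathcal Q_R}\|z-\Phi_hz\|_V\to0\quad\text{as }h\to0.\tag{28}$$

**Lemma 4.3.** *If $e=\|u-\bar u\|\le R$, then*

$$\|G(u)-G_h(u)\|_V\le c(\theta_h+\omega_he).\tag{29}$$

*Proof.* Put $E=G(u)$, $E_h=G_h(u)$, and $v_h=E_h-\Phi_hE$. Lemma 4.1 gives $v_h\in X_h$. By (9), (12), and (22),

$$\begin{aligned}m\|\operatorname{curl}v_h\|_0^2&\le a(E_h,v_h)-a(\Phi_hE,v_h)\\&=a(E,v_h)-a(\Phi_hE,v_h)+(u-Pu,v_h)-\sigma(E_h-\nabla\chi_h,v_h).\end{aligned}$$

Since $P\bar u=\bar u$, we have

$$(u-Pu,v_h)=(u-\bar u,v_h-Pv_h)\le\delta_he\|\operatorname{curl}v_h\|_0.$$

Also $\|E_h-\nabla\chi_h\|\le c$ by (23). It follows from (9) and (21) that

$$\|E-E_h\|_V\le c\big(\|E-\Phi_hE\|_V+\delta_he+\sigma\big).$$

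Finally, $\|E-\Phi_hE\|_V\le\eta_h+\|(I-\Phi_h)(E-\bar E)\|_V\le\eta_h+\omega_he$. ∎

Lemma 4.3 bounds $f-f_h$ only to first order, which together with (14) would give a square root of the desired estimate. The next lemma shows that the increment of $f-f_h$ is of second order.

**Lemma 4.4.** *Let $D_h=f-f_h$. If $e=\|u-\bar u\|\le R$, then*

$$|D_h(u)-D_h(\bar u)|\le c(\theta_h+e)(\theta_h+\omega_he).\tag{30}$$

*Proof.* Put $E=G(u)$, $E_h=G_h(u)$, and $q_h=\Phi_h\bar p\in X_h$. The adjoint equation (13b), tested with $E-E_h$, gives

$$D_h(u)=\tfrac12(E+E_h-2\bar E,E-E_h)+a'(\bar E;E-E_h,\bar p)-(\nabla\lambda,E-E_h).$$

The state equations (12) and (22), tested with $q_h$, give

$$a(E,q_h)-a(E_h,q_h)=(Pu-u,q_h)+\sigma(E_h-\nabla\chi_h,q_h).$$

Hence $D_h(u)=T_1+T_2+T_3+T_4+\ell(u)$, where

$$\begin{aligned}T_1&=\tfrac12(E+E_h-2\bar E,E-E_h),\\T_2&=a'(\bar E;E-E_h,\bar p)-a(E,\bar p)+a(E_h,\bar p),\\T_3&=a(E,\bar p-q_h)-a(E_h,\bar p-q_h),\\T_4&=(Pu-u,q_h)=\big((I-P)(u-\bar u),\bar p-q_h\big),\\\ell(u)&=\sigma(E_h-\nabla\chi_h,q_h)-(\nabla\lambda,E-E_h).\end{aligned}$$

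The second expression for $T_4$ uses $\bar u,\bar p\in U$.

Lemmas 3.1 and 4.3 yield $\|E-\bar E\|_V+\|E_h-\bar E\|_V\le c(\theta_h+e)$. With (11), (29), and $K(\bar p)<\infty$, this gives

$$|T_1|+|T_2|\le c(\theta_h+e)(\theta_h+\omega_he).$$

By (9) and (29), $|T_3|\le c\eta_h(\theta_h+\omega_he)$, and clearly $|T_4|\le e\eta_h$. Thus $|D_h(u)-\ell(u)|$ is bounded by the right-hand side of (30). The choice $u=\bar u$ gives $|D_h(\bar u)-\ell(\bar u)|\le c\theta_h^2$.

It remains to estimate the increment of $\ell$. Since $E-\bar E\in X$ and $G_h(u)-G_h(\bar u)\in X_h$, we obtain from (23) that

$$|\ell(u)-\ell(\bar u)|=\big|\big(\sigma q_h+\nabla\lambda,\ G_h(u)-G_h(\bar u)\big)\big|\le c(\sigma+\operatorname{osc}_h)e.$$

This proves (30). ∎

We can now prove the main theorem. Write

$$\operatorname{err}_h=\|\bar E-\bar E_h\|_V+\|\bar p-\bar p_h\|_V+\|\bar u-\bar u_h\|_V.$$

**Theorem 4.5.** *Let Assumption 2.1 hold, and let $\bar u$ be a regular solution of (P) with radius $r$. There are $h_0,\sigma_0,c>0$ such that the following holds for all $h\le h_0$, $\gamma>0$, and $0\le\sigma\le\min\{\gamma,\sigma_0\}$. The functional $f_h$ attains its minimum over $\{u\in L^2\mid\|u-\bar u\|\le r\}$. Every such minimizer $\bar u_h$ is the control of a local solution of $(\mathrm P_h)$, and*

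$$\operatorname{err}_h\le c\Big(\inf_{v_h\in V_h}\|\bar E-v_h\|_V+\inf_{v_h\in V_h}\|\bar p-v_h\|_V+\operatorname{osc}_h+\sigma\Big)=c\,\theta_h.\tag{31}$$

*If $\bar u\ne0$, then also $\theta_h\le c\operatorname{err}_h$.*

*If $r=\infty$, these minimizers are the controls of the global solutions of $(\mathrm P_h)$, and (31) holds for $h\le h_0$ and all $\sigma\in[0,\gamma]$.*

*Proof.* Existence follows from the coercivity and weak lower semicontinuity of $f_h$. Let $e=\|\bar u_h-\bar u\|$. Since $f_h(\bar u_h)\le f_h(\bar u)$, (27) gives $e\le R$. By (14) and Lemma 4.4,

$$\alpha e^2\le f(\bar u_h)-f(\bar u)\le D_h(\bar u_h)-D_h(\bar u)\le c(\theta_h+e)(\theta_h+\omega_he).$$

By (28), we can choose $h_0$ so that $c\omega_h\le\alpha/2$ for $h\le h_0$. Young's inequality then gives $e\le c\theta_h$. With Lemmas 3.1 and 4.3, we conclude that

$$\|\bar u-\bar u_h\|+\|\bar E-G_h(\bar u_h)\|_V\le c\theta_h.\tag{32}$$

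No restriction on $\sigma$ has been used so far. If $r<\infty$, we take $h_0$ and $\sigma_0$ so small that $c\theta_h<r$. In either case $\bar u_h$ is a local minimizer of $f_h$, and Proposition 4.2 applies.

Next we estimate the adjoint error. For $v_h\in X_h$, subtracting (13b) from (24b) gives

$$\begin{aligned}a'(\bar E_h;v_h,\bar p_h-\bar p)={}&(\bar E_h-\bar E,v_h)-(\nabla\lambda,v_h)-\sigma(\bar p_h,v_h)\\&+a'(\bar E;v_h,\bar p)-a'(\bar E_h;v_h,\bar p).\end{aligned}\tag{33}$$

We have $\|\bar p_h\|=\kappa\|\bar u_h\|\le c$. By (10) and (32), the right-hand side of (33) is therefore at most $c\theta_h\|v_h\|_V$. For $v_h=\bar p_h-\Phi_h\bar p\in X_h$, this yields

$$m\|\operatorname{curl}v_h\|_0^2\le a'(\bar E_h;v_h,\bar p_h-\bar p)+a'(\bar E_h;v_h,\bar p-\Phi_h\bar p)\le c\theta_h\|v_h\|_V.$$

By (21), $\|\bar p-\bar p_h\|_V\le c\theta_h$. Since $\bar u-\bar u_h=-\kappa^{-1}(\bar p-\bar p_h)$, estimate (31) follows.

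For the lower bound, assume $\bar u\ne0$. Clearly $\eta_h\le\operatorname{err}_h$. Test (13a) and (24a) with $y_h=\bar E_h-\nabla\chi_h$, which is bounded in $V$ by (23). This gives

$$\sigma\|y_h\|^2=(\bar u_h-\bar u,y_h)+a(\bar E,y_h)-a(\bar E_h,y_h)\le c\operatorname{err}_h.$$

By (13a), $\operatorname{curl}\bar E\ne0$, and hence $P\bar E\ne0$. After decreasing $h_0$ and $\sigma_0$, we obtain from (31) that

$$\|y_h\|\ge\|Py_h\|=\|P\bar E_h\|\ge\tfrac12\|P\bar E\|.$$

Thus $\sigma\le c\operatorname{err}_h$. Finally, solving (33) for $(\nabla\lambda,v_h)$ and using (10) gives $\operatorname{osc}_h\le c(\operatorname{err}_h+\sigma)\le c\operatorname{err}_h$. ∎

Lemma 3.4 and Proposition 3.8 now give a statement whose hypotheses concern only the data.

**Corollary 4.6.** *Problem (P) has a unique global solution, and Theorem 4.5 holds for it with $r=\infty$, in each of the following cases:*

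(i) *for every $E_d\in L^2$, if the law is linear;*

(ii) *almost surely, if Assumption 3.5 holds and $E_d$ is a random field as in Proposition 3.8.*

*In case* (ii), *the constants $h_0,\sigma_0,c$ depend on the realization.*

**Corollary 4.7.** *In the setting of Theorem 4.5, let $\bar E,\bar p\in H^s(\mathrm{curl})$ with $s\in(0,k]\setminus\{1/2\}$. Suppose that $\nabla\lambda\in H^s$ or that $X\hookrightarrow H^s$. Then*

$$\operatorname{err}_h\le c(\sigma+h^s).$$

*In particular, for $\sigma=0$ the error is $O(h^s)$, uniformly in $\gamma>0$.*

*Proof.* By (20), $\eta_h\le ch^s$. In the first case, $\|\nabla(\lambda-\lambda_h)\|\le\|\nabla\lambda-\mathcal J_h\nabla\lambda\|\le ch^s$. In the second case, $\delta_h\le ch^s$. Either bound gives $\operatorname{osc}_h\le ch^s$ by (26). ∎

*Remark* 4.8. For a linear law with $\lambda=0$, $k=1$, and $\sigma=\gamma$, Corollary 4.7 gives (3) for $h\le h_0$. For $h>h_0$, (3) follows from the uniform boundedness of $\operatorname{err}_h$. Thus [29, Theorem 4.10] is a special case. The lower bound shows that the term $\gamma$ in (3) cannot be improved for that scheme when $\bar u\ne0$.

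*Remark* 4.9. For a linear law and $\sigma=0$, Céa's argument in a $\kappa$-weighted norm, of the kind used in [20], also gives an explicit constant on every mesh. Extend the forms sesquilinearly and put

$$\tau=\kappa^{-1/2},\qquad z=\bar E+i\tau\bar p,\qquad z_h=\bar E_h+i\tau\bar p_h,\qquad\|v\|_\tau^2=a(v,v)+\tau\|v\|^2.$$

The form $\mathfrak b(v,w)=a(v,w)-i\tau(v,w)$ has norm at most one and satisfies $\sqrt2\,|\mathfrak b(v,v)|\ge\|v\|_\tau^2$. By (13) and (24), $\mathfrak b(z-z_h,v_h)=i\tau(\nabla(\lambda-\lambda_h),v_h)$. The best approximation $v_h\in V_h+iV_h$ of $z$ satisfies $\|v_h-z_h\|_\tau\le\|z-z_h\|_\tau$. Splitting $z-z_h=(z-v_h)+(v_h-z_h)$ in the second argument of $\mathfrak b$ therefore gives

$$\|z-z_h\|_\tau\le\sqrt2\Big(\inf_{v_h\in V_h+iV_h}\|z-v_h\|_\tau+\tau^{1/2}\|\nabla(\lambda-\lambda_h)\|\Big).$$

## 5. Examples.

Two analytical examples illustrate the results. No computations are reported.

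### 5.1. Example 1 with an incompatible desired field.

We perturb the first example of [29]. Let $\Omega=(0,1)^3$, $\epsilon=\mu=\kappa=1$, $\rho=0$, and

$$g=(\sin\pi x_2\sin\pi x_3,0,0)^T,\qquad E_d=(4\pi^4+1)g+\nabla\lambda,$$

with an arbitrary $\lambda\in H_0^1(\Omega)$. Then $\bar E=g$ and $\bar u=-\bar p=2\pi^2g$ solve (13). Since $\Omega$ is convex, $X\hookrightarrow H^1$ [2]. Corollary 4.7 with $\gamma=1$ and $\sigma=0$ gives $\operatorname{err}_h=O(h)$, without any further regularity of $\lambda$.

The correction $\nabla\lambda_h$ in $(\mathrm P_h)$ is necessary. If it is omitted, the objective (25) becomes

$$f_h(u_h^0)-(\nabla\lambda_h,\nabla\phi_h)+\tfrac12(1+\kappa\sigma^2)\|\nabla\phi_h\|^2,$$

which is minimized by $\phi_h=\lambda_h/(1+\kappa\sigma^2)$. As $h,\sigma\to0$, the discrete states then converge to $\bar E+\nabla\lambda$ instead of $\bar E$.

For $\lambda=0$, the choice $\sigma=\gamma=h$ gives an error of exact order $h$ for every $k$, by Theorem 4.5. The choice $\sigma=0$, $\gamma=1$ gives $O(h^k)$.

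### 5.2. Example 2 with ferromagnetic inclusions.

Let $N$ be a finite union of $C^{1,\beta}$ domains with disjoint closures contained in $\Omega$. Set

$$\mathcal H(x,b)=\mu_0^{-1}b\quad\text{for }x\notin N,\qquad\mathcal H(x,b)=\varphi(|b|)\frac b{|b|}\quad\text{for }x\in N.$$

Assume that $\varphi(0)=0$ and that $\varphi'$ is Lipschitz continuous with values in a compact subinterval of $(0,\infty)$. With $\nu(t)=\varphi(t)/t=\int_0^1\varphi'(\tau t)\,d\tau$, we have in $N$

$$\mathcal H'(x,b)=\nu(|b|)I+(\varphi'-\nu)(|b|)\,\frac{bb^T}{|b|^2}.$$

The eigenvalues of this matrix are $\nu(|b|)$ and $\varphi'(|b|)$. Both $\nu$ and $\varphi'-\nu$ are Lipschitz continuous, and the latter vanishes at zero, so (7) holds. Assumptions 2.1 and 3.5 are thus satisfied.

Take any $E_0\in L^4$ and smooth, linearly independent fields $e_j$, normalized in $L^4$, with dense span in $L^2$. Let the $\xi_j$ in (18) be independent centered Gaussian variables with positive, summable, and arbitrarily small standard deviations. By Corollary 4.6, with probability one the optimal control is unique, and all global solutions of $(\mathrm P_h)$ satisfy (31) on sufficiently fine meshes. The meshes need not resolve $\partial N$, because the geometric error is part of the best approximation error.
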